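# Approximating a Symmetric Leontief Economy Equilibrium in Expected $O(n^\omega/\varepsilon)$ Operations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the symmetric linear complementarity problem (LCP) that describes the equilibria of a symmetric Leontief exchange economy. When the entries of the matrix have a positive sum, Zhu, Dang and Ye compute a non-trivial $\varepsilon$-approximate KKT point of the associated nonconvex quadratic program in $O(\frac{n^4}{\varepsilon}\log\log\frac1\varepsilon)$ arithmetic operations. We obtain the same guarantee with a randomized algorithm in expected $O(n^\omega/\varepsilon)$ operations on real numbers, for any fixed $\omega$ above the exponent of matrix multiplication. The number of matrix inversions is $O(1/\varepsilon+\log^2 n)$. For nonzero nonnegative matrices it is $O(1/\varepsilon)$, independent of the dimension, and the error is relative. For positive matrices this gives a market equilibrium with wealth-weighted error $\varepsilon$. We also obtain relative error for every symmetric matrix, given a point of the simplex at which its quadratic form is positive. The extra cost is polylogarithmic in the ratio of the largest absolute entry to the value of the form at that point.

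**Keywords** linear complementarity problem · Leontief economy · nonconvex quadratic programming · matrix multiplication time

## 1 Introduction

Let $A$ be a real symmetric $n\times n$ matrix, $n\ge2$, and let $e$ be the all-ones vector. We study the linear complementarity problem (LCP)

$$Au+v=e,\quad u^Tv=0,\quad (u\ne0,\ v)\ge0. \tag{1}$$

Up to scaling, its solutions are the KKT points with positive value of the "social" quadratic program (QP)

$$\text{maximize } f(x):=x^TAx\quad\text{subject to } x\in\Delta:=\{x\ge0:\ e^Tx=1\}. \tag{2}$$

The complementarity gap of $x\in\Delta$ is $\operatorname{gap}(x):=2(\max_i(Ax)_i-f(x))$. It vanishes exactly at KKT points.

Let $\bar a$ be the largest entry of $A$, and let $\varepsilon\in(0,1)$. The main result of Zhu, Dang and Ye [15, Lemma 2 and Theorem 4] is a fully polynomial-time approximation scheme (FPTAS) for the case $e^TAe>0$. Their algorithm finds $x\in\Delta$ with

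$$f(x)>0,\qquad \operatorname{gap}(x)\le\varepsilon\bar a. \tag{3}$$

It solves $O(n/\varepsilon)$ ball-constrained problems and uses $O(\frac{n^4}{\varepsilon}\log\log\frac1\varepsilon)$ operations in all.

Throughout, $\omega$ is any fixed number larger than the exponent of matrix multiplication. By the recent bound of $9/4$ on that exponent [11, 10], one may take $\omega=2.26$. Our proofs do not depend on that bound. Our main result, Theorem 2, has three parts.

- If $e^TAe>0$, we attain (3) in $O(1/\varepsilon+\log^2n)$ iterations and expected $O(n^\omega/\varepsilon)$ operations.
- Given any $\hat x\in\Delta$ with $f(\hat x)>0$, we compute a *relative $\varepsilon$-solution* of (1), meaning a pair with
$$Au+v=e,\quad (u\ne0,\ v)\ge0,\quad u^Tv\le\varepsilon\,e^Tu. \tag{4}$$
This takes $O(L/\varepsilon+L^2)$ iterations of expected cost $O(n^\omega)$ each, where $L=\log(2\max_{i,j}|a_{ij}|/f(\hat x))$.
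- If $A$ is nonnegative and nonzero, we attain (4) in $O(1/\varepsilon)$ iterations, with no dependence on $n$.

Fast matrix multiplication accounts for only part of the saving. We also remove the factor $n$ from the iteration count. To do so we let every coordinate change by a constant factor or more in one iteration, although the objective is not convex.

Our algorithms are randomized, but their output is always correct and their iteration bounds always hold. As in [15], we count operations on exact real numbers and do not bound bit complexity. A comparison, a logarithm, or a uniform random draw counts as one operation. For matrices with bounded entries and low accuracy, a first-order method remains faster; see Section 4.

## 2 Connection to the Leontief Market and Symmetric Games

In the pairing model of a Leontief economy [14, 15], trader $i$ owns one unit of good $i$. Her utility for a bundle $(x_{i1},\dots,x_{in})$ is $\min_j x_{ij}/a_{ij}$. Condition (4) has the following meaning in this market.

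**Proposition 1** *Let $A$ be symmetric with positive entries, and let $(u,v)$ satisfy (4). Set prices $p=u/e^Tu$ and allocations $x_{ij}=u_ia_{ij}$. Then no good is over-allocated and no budget is exceeded. Trader $i$ obtains $1-v_i$ times the largest utility she can afford. The value of the unsold goods and the wealth-weighted relative loss of utility both equal $p^Tv\le\varepsilon$.*

*Proof* The amount of good $j$ allocated is $(Au)_j=1-v_j$. One unit of utility costs trader $i$ the amount $(Ap)_i=(1-v_i)/e^Tu>0$. She therefore spends $p_i(1-v_i)$ and obtains utility $u_i$, while her budget $p_i$ would buy $u_i/(1-v_i)$. Finally, $p^Tv=u^Tv/e^Tu\le\varepsilon$. □

We call such prices and allocations an *$\varepsilon$-approximate equilibrium*.

Problem (2) also describes the symmetric common-payoff game $(A,A)$. When both players use $x$, the most that either can gain by deviating is $\operatorname{gap}(x)/2$. Ghosh and Hollender [6], building on [5], proved that finding a symmetric $\varepsilon$-Nash equilibrium of such a game is CLS-complete when $\varepsilon$ is written in binary. A running time polynomial in the input length and $\log(1/\varepsilon)$ is therefore not expected.

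## 3 Existence of an Approximate LCP Solution

In [15], an approximate solution of (1) is defined by $u^Tv\le\varepsilon\bar a$. Every sufficiently small nonzero $u\ge0$ meets that condition. We therefore compare with the stronger guarantee (3), which the algorithm of [15] actually delivers, and we use (4) for the LCP itself.

Call $\hat x\in\Delta$ a *witness* if $f(\hat x)>0$.

**Lemma 1** *Let $x$ be a witness, and put $\lambda=\max_i(Ax)_i$, $u=x/\lambda$ and $v=e-Au$. Then $(u\neq0,\ v)\ge0$ and*

$$\frac{u^Tv}{e^Tu}\le\frac{\operatorname{gap}(x)}{2f(x)}.$$

*Conversely, if $(u,v)$ satisfies (4), then $u/e^Tu$ is a witness.*

*Proof* We have $\lambda\ge f(x)>0$ and $u^Tv/e^Tu=(\lambda-f(x))/\lambda$. For the converse, $u^TAu=e^Tu-u^Tv\ge(1-\varepsilon)e^Tu>0$. □

By [15, Theorem 3] and its proof, (1) is solvable exactly when a witness exists, and deciding this is NP-complete. Unless P = NP, a polynomial scheme for (4) therefore needs some hypothesis. The hypothesis $e^TAe>0$ says that $e/n$ is a witness. We shall accept any witness. By Lemma 1, producing one is necessary for solving (4).

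## 4 The Social Optimization and a Faster FPTAS

We develop the method for the general problem

$$\text{minimize } q(x):=\tfrac12x^TQx+c^Tx\quad\text{subject to } x\in\mathcal F:=\{x\in\mathbb R^n: Bx=b,\ x\ge0\}, \tag{5}$$

where $Q$ is symmetric and $B$ has full row rank.

Ye [13] gave a potential reduction FPTAS for KKT points of (5) with bounded $\mathcal F$. Its cost is $n^6/\varepsilon$ up to logarithmic factors and an additional term in $n$, and [15] tailored it to (2). Haeser, Liu and Ye [7] need $O(1/\varepsilon)$ trust-region steps for a quadratic objective, but their tolerance bounds each complementarity product separately. To bound the total gap it must be divided by $n$.

The Frank–Wolfe method [9] needs $O(1/\varepsilon^2)$ steps for additive error $\varepsilon$ when $|a_{ij}|\le1$. On the simplex this costs $O(n^2+n/\varepsilon^2)$ operations, so for such matrices our bound is the better one when $\varepsilon<n^{1-\omega}$. For (4), the Frank–Wolfe bound is exponential in the parameter $L$ of Section 1.

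Matrix multiplication time is known for linear programming [4, 12]. The closest method to ours is that of [12], which computes one matrix inverse to set up a nonlinear equation and solves it by coordinate mirror descent. We divide the work in the same way, but we cannot use convexity or follow a central path. We use three further ideas from earlier work:

- the single-entry estimator of a matrix-vector product of Carmon, Jin, Sidford and Tian [3];
- proximal terms at all dyadic time scales to control movement, as in the method of Karmarkar, O'Carroll and Sidford [8] for matrix games;
- turning an observed failure of convexity into descent, as in Carmon, Duchi, Hinder and Sidford [2].

The versions we need are proved below.

### 4.1 The potential function and a long step

Call $s$ a *slack at $x$* if $s-\nabla q(x)$ lies in the range of $B^T$. No sign is required. If $Bd=0$, then $s^Td=\nabla q(x)^Td$. Since $\nabla q$ is affine, a convex combination of slacks is a slack at the same combination of the points. Our aim is a point $x\in\mathcal F$ with a slack $s\ge0$ for which $x^Ts$ is small.

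For $\mu>0$ and $x>0$, the potential function is

$$\Phi(x)=\frac{q(x)}{\mu}-\sum_{i=1}^n\log x_i .$$

After dividing $q$ by $\mu$, we assume $\mu=1$ until Lemma 7. One iteration rests on the following lemma.

**Lemma 2** *There is a number $\delta=\delta(n)\in(0,10^{-5}]$ with the following property. Given $0<x\in\mathcal F$, in expected $O(n^\omega)$ operations one can compute $y\in\mathcal F$ with $y\ge\frac34x$ and $\Phi(y)\le\Phi(x)$. Moreover, either $\Phi(y)\le\Phi(x)-n$, or one also obtains $\hat y\in\mathcal F$, a slack $\hat s$ at $\hat y$, and $\pi\in\mathbb R^n$ such that, for all $i$,*

$$|\hat y_i-y_i|\le\delta x_i,\qquad |x_i\hat s_i-\pi_i|\le\delta,\qquad \delta\,e^T\pi\le n, \tag{6}$$

$$\pi_i\ge\frac{x_i}{2y_i},\qquad\text{and}\qquad \pi_i\le\frac{2x_i}{y_i}\ \text{ whenever } y_i\ge\tfrac78x_i . \tag{7}$$

The first outcome lowers the potential by $n$, whereas a ball-constrained step guarantees only a constant. The second outcome does not yet give a nonnegative slack, because $y_i/x_i$ may be large. We prove the lemma in Sections 4.2 and 4.3, and we repair the sign in Section 4.4.

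### 4.2 Solving a nonconvex subproblem by sampled coordinate descent

Sparse vectors are stored as lists, and $\operatorname{nnz}(v)$ is the number of nonzero entries of $v$. The next lemma combines the estimator of [3] with a median of means.

**Lemma 3** *Let $R$ be a matrix with at most $2n$ rows and columns and spectral norm at most $1$. After $O(n^2)$ preprocessing, given $v$, $\eta>0$ and $\zeta\in(0,1)$, one can estimate $Rv$ within $\eta$ in the maximum norm, with failure probability at most $\zeta$, in*

$$\bigl(1+\operatorname{nnz}(v)+\|v\|_1^2/\eta^2\bigr)\log^{O(1)}(2n/\zeta)$$

*operations. The estimate is returned as a list.*

*Proof* Assume $v\ne0$. Draw $j$ with probability $|v_j|/\|v\|_1$. Then draw $i$ with probability $R_{ij}^2$, and output the vector whose only nonzero entry is $\operatorname{sign}(v_j)\|v\|_1/R_{ij}$, in position $i$. With the remaining probability output $0$. Both draws are binary searches in prefix sums.

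The output has mean $Rv$, and each coordinate has second moment at most $\|v\|_1^2$. By Chebyshev's inequality, the average of $\lceil4\|v\|_1^2/\eta^2\rceil$ outputs is within $\eta$ in any given coordinate with probability at least $3/4$. Take the coordinatewise median of $O(\log(2n/\zeta))$ independent averages. Coordinates that are never drawn have median zero and need no work. □

For $0<\beta\le1/8$, define

$$\chi(\sigma)=1+\beta\max\{-1,\min\{1,\sigma\}\}.$$

The function $\log\chi$ is $2\beta$-Lipschitz and is bounded by $2\beta$ in absolute value. Multiplying the derivative of a penalty by $\chi$ acts as a proximal term. The next lemma shows that this term absorbs estimation errors and pays for changes in the derivative. All integrals are oriented.

**Lemma 4** *Let $\psi:\mathbb R\to(0,\infty)$ have a $2$-Lipschitz logarithm, and let $|t-\tilde t|\le\eta\le\beta/4$. With $C_0=2400$, for every real $t'$,*

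$$\int_0^{t'}\bigl[\psi(t+\sigma)-\chi(\sigma)\psi(\tilde t+\sigma)\bigr]d\sigma\le\frac{C_0\eta^2}{\beta}\,\psi(\tilde t), \tag{8}$$

$$\int_0^t(\chi(\sigma)-1)\psi(\sigma)\,d\sigma\ge\frac{\beta}{C_0}\,\frac{(\psi(\tilde t)-\psi(0))^2}{\psi(\tilde t)+\psi(0)}-\beta\eta^2\psi(0). \tag{9}$$

*The left side of (9) is also nonnegative.*

*Proof* We have $|\psi(t+\sigma)/\psi(\tilde t+\sigma)-1|\le\exp(2\eta)-1\le4\eta$. Multiply the integrand of (8) by $\operatorname{sign}(\sigma)$. The product is nonpositive when $|\sigma|\ge4\eta/\beta$. When $|\sigma|\le4\eta/\beta\le1$, it is at most $4\eta\exp(2)\psi(\tilde t)$. This proves (8) with the constant $16\exp(2)$.

The left side of (9) is $\beta I$, where $I\ge0$ is the integral of $\min\{1,|\sigma|\}\psi(\sigma)$ over the interval between $0$ and $t$. Let $D$ be the quotient $(\psi(\tilde t)-\psi(0))^2/(\psi(\tilde t)+\psi(0))$.

If $|t|\le1$, then $I\ge\exp(-2)\psi(0)t^2/2$, and

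$$D\le4\tilde t^2\max\{\psi(0),\psi(\tilde t)\}\le8\exp(3)\psi(0)(t^2+\eta^2)\le C_0\bigl(I+\eta^2\psi(0)\bigr).$$

If $|t|>1$, the part with $1/2\le|\sigma|\le1$ gives $I\ge\exp(-2)\psi(0)/4$. The part with $|t|-1/2\le|\sigma|\le|t|$ gives $I\ge\exp(-2)\psi(\tilde t)/4$. Hence $D\le\psi(0)+\psi(\tilde t)\le8\exp(2)I$. □

We can now solve the subproblem. No convexity is assumed.

**Lemma 5** *Let $M\in\mathbb R^{n\times2n}$ and the symmetric matrix $H\in\mathbb R^{2n\times2n}$ have spectral norm at most $1$. Let $h\in\mathbb R^{2n}$, $K\ge n$ and $\delta\in(0,1]$. Let $\phi:\mathbb R\to(0,\infty)$ have a $1$-Lipschitz logarithm, with $\phi(0)=1$. Put*

$$F(z)=h^Tz+\tfrac12z^THz+\sum_{i=1}^n\int_0^{(Mz)_i}\phi(\sigma)\,d\sigma .$$

*Using $K^2\delta^{-4}\log^{O(1)}(2K/\delta)$ operations and evaluations of $\phi$, one can compute $z$, and possibly $\pi$, such that the following holds with probability at least $1/2$. For an absolute constant $C_1$,*

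$$\sum_i\phi((Mz)_i)\le C_1K\log^2(2K/\delta), \tag{10}$$

*and either $F(z)\le-K$, or*

$$F(z)\le0,\qquad \tfrac12\le\frac{\pi_i}{\phi((Mz)_i)}\le2\ \ \text{for all } i,\qquad \|h+Hz+M^T\pi\|_\infty\le\delta. \tag{11}$$

*Proof* **Parameters.** Let $J$ be the least positive integer with $2^J\ge1920\,C_0J^2K^2/\delta^2$. Then $J=O(\log(2K/\delta))$ and $2^J=O(J^2K^2/\delta^2)$. Set

$$\beta=\frac1{8J},\qquad \gamma=\frac{\delta}{16J},\qquad \Sigma^*=\frac{C_0K}{\beta},\qquad N=20\,C_0J^2K,$$

$$r_j=2^{j-J}\,\frac{8K}{\delta},\qquad \eta_j^2=\min\Bigl\{\frac{\beta^2}{16},\ \frac{\beta\gamma r_{j-1}}{2C_0N}\Bigr\}.$$

The choice of $J$ gives $r_0\le\delta/(12N)$.

**The procedure.** A call $\mathrm{Descend}(j,g,\psi)$ has a level $j$, a vector $g\in\mathbb R^{2n}$, and positive functions $\psi=(\psi_1,\dots,\psi_n)$. Write $w_i=\psi_i(0)$. All calls share a stop flag, initially down, and a counter $\Sigma$, initially zero.

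Let $j=0$. If $\|g\|_\infty\le\delta/2$, the call sets $\pi=w$, raises the flag and returns $0$. Otherwise it picks $k$ with $|g_k|>\delta/2$ and returns the *step* $-r_0\operatorname{sign}(g_k)e_k$, where $e_k$ is the $k$th unit vector.

For $j\ge1$, the call does the following, using Lemma 3 for every estimate.

1. Compute $z^1=\mathrm{Descend}(j-1,g,\chi\psi)$. If the flag is up, return $z^1$.
2. Estimate $Mz^1$ within $\eta_j$ by $\tilde t$, and put $w'_i=\psi_i(\tilde t_i)$. Add
$$D=\sum_i\frac{(w_i'-w_i)^2}{w_i'+w_i}$$
to $\Sigma$. If $\Sigma>\Sigma^*$, raise the flag and return $z^1$.
3. Estimate $Hz^1$ and $M^T(w'-w)$, each within $\gamma/2$, and add both estimates to $g$ to form $g'$. Put $\psi_i'(\sigma)=\chi(\sigma)\psi_i(\tilde t_i+\sigma)$. Compute $z^2=\mathrm{Descend}(j-1,g',\psi')$ and return $z^1+z^2$.

The output is $z=\mathrm{Descend}(J,\ h+M^Te,\ (\phi,\dots,\phi))$.

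A call of level $j$ returns the sum of its steps. There are at most $2^j$ of them, so this sum has $\ell_1$-norm at most $r_j$. There are exactly $2^j$ steps if the flag stays down.

At most $3\cdot2^J$ estimates are made. With fresh randomness and $\zeta=2^{-J}/6$, all of them are accurate with probability at least $1/2$. We assume this, except when bounding the cost.

**The state at the start of a call.** Let $\bar z$ be the sum of all earlier steps. We claim that each $\log\psi_i$ is $2$-Lipschitz and that

$$\tfrac12\le\frac{w_i}{\phi((M\bar z)_i)}\le2,\qquad \|g-h-H\bar z-M^Tw\|_\infty\le J\gamma,\qquad e^Tw\le N. \tag{12}$$

Consider the ancestors of the call that are executing line 3. There are at most $J$ of them, and $\bar z$ is the sum of their vectors $z^1$. The function $\psi_i$ is $\phi$ translated by the sum of their $\tilde t_i$, multiplied by at most $J$ translates of $\chi$.

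Thus $\log\psi_i$ has Lipschitz constant at most $1+2\beta J\le2$. The logarithm of the ratio in (12) is at most $J\beta/4+2\beta J<\log2$ in absolute value. Each of these ancestors adds an error of at most $\gamma$ to $g$, which gives the second bound.

For the last bound, the Cauchy–Schwarz inequality gives

$$\|w'-w\|_1^2\le D\,(e^Tw+e^Tw'), \tag{13}$$

and hence $|\sqrt{e^Tw'}-\sqrt{e^Tw}|\le\sqrt D$. A call starts only while $\Sigma\le\Sigma^*$. Therefore $\sqrt{e^Tw}\le\sqrt n+\sqrt{J\Sigma^*}\le\sqrt N$. This last bound holds even if some estimates are inaccurate.

**The decrease.** Associate with each call the model

$$G(z)=g^Tz+\tfrac12z^THz+\sum_i\int_0^{(Mz)_i}(\psi_i(\sigma)-w_i)\,d\sigma .$$

Suppose a call of level $j$, together with its descendants, takes $m$ steps, adds $E$ to the counter, and returns $z$. We prove by induction that

$$G(z)\le-\Bigl(\frac\delta4-2j\gamma\Bigr)mr_0-\frac{\beta E}{C_0}. \tag{14}$$

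At level $0$ this is trivial if no step is taken. If a step is taken, then $\|Mz\|_2\le r_0\le1/2$. Since $|\psi_i(\sigma)-w_i|\le4|\sigma|w_i$ for $|\sigma|\le1/2$,

$$G(z)\le-\tfrac12\delta r_0+\tfrac12r_0^2+2Nr_0^2\le-\tfrac14\delta r_0 .$$

Now let $j\ge1$. Let $G^1$ and $G^2$ be the models of the two subcalls, and put $t=Mz^1$. Then

$$G(z^1)=G^1(z^1)-\sum_i\int_0^{t_i}(\chi-1)\psi_i\le G^1(z^1).$$

This settles a return in line 1. In the other cases the first subcall took $2^{j-1}$ steps, so $r_{j-1}\le mr_0$. By (9),

$$G(z^1)\le G^1(z^1)-\frac{\beta D}{C_0}+\beta\eta_j^2N\le G^1(z^1)-\frac{\beta D}{C_0}+\frac{\gamma r_{j-1}}2 .$$

This settles a return in line 2. For line 3, direct expansion gives

$$\begin{aligned}G(z^1+z^2)-G(z^1)-G^2(z^2)={}&\bigl(g+Hz^1+M^T(w'-w)-g'\bigr)^Tz^2\\&+\sum_i\int_0^{(Mz^2)_i}\bigl[\psi_i(t_i+\sigma)-\psi_i'(\sigma)\bigr]d\sigma .\end{aligned}$$

The first term is at most $\gamma r_{j-1}$. By (8) and $e^Tw'\le N$, the second is at most $C_0\eta_j^2N/\beta\le\gamma r_{j-1}/2$. Consequently

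$$G(z^1+z^2)\le G^1(z^1)+G^2(z^2)-\frac{\beta D}{C_0}+2\gamma mr_0,$$

and (14) follows.

**The output.** At the root $G=F$, so

$$F(z)\le-\frac{\delta mr_0}{8}-\frac{\beta\Sigma}{C_0}\le0.$$

If the flag stays down, then $mr_0=r_J$ and $F(z)\le-K$. If it is raised in line 2, then $\Sigma>\Sigma^*$ and again $F(z)\le-K$. If it is raised at level $0$, then $z=\bar z$ for that call, and (12) gives (11).

In every case $z$ differs by at most one step from the vector $\bar z$ of the last call of level $0$. Hence $\sum_i\phi((Mz)_i)\le2N\exp(r_0)\le4N$, which is (10).

**The cost.** Store $g$ in one array with a heap on $|g_k|$. Apply the sparse changes of line 3 in place, and undo them on return. Store the sparse vectors $\tilde t$ in one array per level, cleared on return. A value of $\psi_i$ then costs $O(J)$ operations and one evaluation of $\phi$. Since $w'-w$ vanishes off the support of $\tilde t$, all this work can be charged to the estimates and steps, with logarithmic overhead.

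There are at most $2^{J-j}$ calls of level $j$, each with $\operatorname{nnz}(z^1)\le2^{j-1}$ and $\|z^1\|_1\le r_{j-1}$. Up to logarithmic factors, their estimates of $Mz^1$ and $Hz^1$ cost

$$O\Bigl(2^J+\frac{r_J^2}{\gamma^2}+\frac{Nr_J}{\beta\gamma}\Bigr)$$

in total. This also bounds the total size of their vectors $w'-w$.

Line 3 is reached only while $\Sigma\le\Sigma^*$. By (13), the sum of $\|w'-w\|_1^2/\gamma^2$ over all its executions is at most $2N\Sigma^*/\gamma^2$. Each of these quantities is at most $K^2\delta^{-4}J^{O(1)}$, and so is the preprocessing. □

### 4.3 Computing the long step

We now prove Lemma 2. Let $\Lambda=\lceil C_2\log n\rceil$, and put

$$\delta=\Lambda^{-4},\qquad K=\Lambda n,\qquad \bar N=C_1K\log^2(2K/\delta).$$

For a large enough absolute constant $C_2$, we have $\bar N\le C_1\Lambda^3n$ and

$$\Lambda\ge20,\qquad (9/8)^\Lambda>\bar N,\qquad 2\delta\bar N\le n. \tag{15}$$

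**The penalty.** Define

$$\phi(t)=\begin{cases}(1-t/\Lambda)^{-1},&t\le\Lambda/8,\\[2pt] \frac87\,(7/8+t/\Lambda)^\Lambda,&t\ge\Lambda/8.\end{cases}$$

This function is increasing, $\phi(0)=1$, and $\log\phi$ is $1$-Lipschitz. On $(\Lambda/8,\Lambda/4]$ its logarithmic derivative is at least $8/9$, while that of $(1-t/\Lambda)^{-1}$ is at most $4/(3\Lambda)$. Therefore

$$\phi(t)\ge(1-t/\Lambda)^{-1}\ \text{ for } t\le\Lambda/4,\qquad \phi(\Lambda/4)>\bar N. \tag{16}$$

**The change of variables.** Let $X=\operatorname{Diag}(x)$, and let

$$P=I-XB^T(BX^2B^T)^{-1}BX$$

be the orthogonal projector onto the null space of $BX$. Put

$$y(t)=x-\frac{Xt}{\Lambda},\qquad \tilde Q=\frac{PXQXP}{\Lambda},\qquad \tilde h=-PX\nabla q(x).$$

For $t$ in the range of $P$ we have $By(t)=b$ and

$$\Lambda\bigl(q(y(t))-q(x)\bigr)=\tilde h^Tt+\tfrac12t^T\tilde Qt,\qquad \tilde h+\tilde Qt=-PX\nabla q(y(t)). \tag{17}$$

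The matrix $\tilde Q$ may be indefinite and arbitrarily large. We normalize it by setting

$$S=(I+\tilde Q^2)^{-1}P,\qquad M=[\,S,\ \tilde QS\,],\qquad H=M^T\tilde QM,\qquad h=M^T\tilde h .$$

The matrices $P$, $\tilde Q$ and $S$ are symmetric and commute. Hence $MM^T=S$ and $\|M\|\le1$. The nonzero eigenvalues of $H$ are those of $\tilde QMM^T=\tilde Q(I+\tilde Q^2)^{-1}$, so $\|H\|\le1/2$. The range of $M$ lies in that of $P$.

**The step.** Apply Lemma 5 and suppose that it succeeds. Put $t=Mz$ and $y=y(t)$. By (10) and (16), $t_i<\Lambda/4$ for every $i$, so $y\ge\frac34x$. By (16),

$$\int_0^{t_i}\phi\ge-\Lambda\log(y_i/x_i),$$

with equality when $t_i\le\Lambda/8$. With (17) this gives $\Lambda(\Phi(y)-\Phi(x))\le F(z)\le0$. If $F(z)\le-K$, we have the first outcome of Lemma 2.

Otherwise (11) holds. Split the vector

$$h+Hz+M^T\pi=M^T(\tilde h+\tilde Qt+\pi)$$

into its two blocks $\rho'$ and $\rho$, in that order. Both lie in the range of $P$ and have maximum norm at most $\delta$. Since $(I+\tilde Q^2)S=P$,

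$$\rho'+\tilde Q\rho=\tilde h+\tilde Qt+P\pi .$$

Define

$$\hat y=y(t-\rho),\qquad \hat s=X^{-1}(\pi-\rho').$$

By (17), $PX\nabla q(\hat y)=P(\pi-\rho')=PX\hat s$. Thus $\hat s$ is a slack at $\hat y$.

The first two bounds in (6) are immediate, and the first shows that $\hat y>0$. The third follows from $e^T\pi\le2\bar N$ and (15). Finally, $\phi(t_i)\ge x_i/y_i$, with equality when $y_i\ge\frac78x_i$. So (11) gives (7).

**The cost.** The setup takes two inversions and a constant number of matrix products, which cost $O(n^\omega)$ operations [1]. One run of Lemma 5 costs $n^2\log^{O(1)}n$, which is $O(n^\omega)$ because $\omega>2$.

The linear equations and the slack property hold whatever the random choices are. The inequalities claimed in Lemma 2 can be checked in $O(n^2)$ operations. We repeat the run until they hold, which takes at most two runs in expectation. □

### 4.4 Computing a KKT point of a nonconvex QP

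Besides the iterate $x>0$, the algorithm keeps an *anchor* $\bar x\in\mathcal F$, a slack $\bar s$ at $\bar x$, and two numbers $\nu$ and $\Theta$. They satisfy

$$1\le\nu\le\Theta,\qquad \nu\bar x\le\Theta x,\qquad \nu x_i\bar s_i\ge1\ \text{ for all } i,\qquad \nu^2\,\bar x^T\bar s\le\Theta^2n. \tag{18}$$

In particular $\bar s>0$, and the anchor has gap $O(n)$ once $\Theta$ is bounded by a constant.

We start from $0<x^0\in\mathcal F$ and a slack $s^0$ at $x^0$ with $x_i^0s_i^0\ge1$. Then (18) holds with $x=\bar x=x^0$, $\bar s=s^0$, $\nu=1$ and $\Theta=(x^0)^Ts^0/n$. One iteration is as follows.

1. Apply Lemma 2 at $x$. In the first outcome, the only trial point is $y$. In the second, put $\theta=\nu/(4\Theta)$ and use the trial points
$$y^\pm=y\pm\theta(y-\bar x),\qquad y'=2\hat y-x.$$
2. *(Descent.)* If some trial point has potential at most $\Phi(x)-n$, move $x$ there and replace $(\nu,\Theta)$ by $(3\nu,9\Theta)$.
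3. *(Stop.)* Otherwise, if $\Theta<50$, output $(\bar x,\bar s)$.
4. *(Mixing.)* Otherwise replace the state by
$$x^{\rm new}=y,\qquad \Theta^{\rm new}=\Theta/2,\qquad \nu^{\rm new}=2+2\delta\nu,$$
$$\bar x^{\rm new}=\frac{2\hat y+2\delta\nu\bar x}{\nu^{\rm new}},\qquad \bar s^{\rm new}=\frac{2\hat s+2\delta\nu\bar s}{\nu^{\rm new}}.$$

**Lemma 6** *Descent and mixing preserve (18) and do not increase $\Phi(x)$. If the algorithm stops, then $\bar x^T\bar s\le2500n$ and $q(\bar x)\le q(y)+33\cdot2500n$.*

*Proof* Since $\theta\le1/4$ and $\theta\bar x\le x/4\le y/3$, we have $y^\pm\ge\frac23y$. Also $y'\ge(\frac12-2\delta)x$. Thus every trial point lies in $\mathcal F$ and is at least $x/3$. It follows that descent preserves (18). Neither update increases the potential.

Suppose now that no trial point gives descent. Using $\Phi(y)\le\Phi(x)$ and the lower bounds just proved, we get

$$q(y^\pm)\ge q(y)-2n,\qquad q(y')\ge q(x)-3n. \tag{19}$$

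These inequalities take the place of convexity.

**Consequences of the tests at $y^\pm$.** Let $d=y-\bar x$. Then

$$q(y^\pm)-q(y)=\pm\theta\nabla q(y)^Td+\tfrac12\theta^2d^TQd .$$

Adding the two inequalities in (19) gives $d^TQd\ge-4n/\theta^2$. The inequality for $y^-$ then gives

$$\bar s^Td=\nabla q(y)^Td-d^TQd\le\frac{2n}\theta-\Bigl(1-\frac\theta2\Bigr)d^TQd\le\frac{4n}{\theta^2}=\frac{64\Theta^2n}{\nu^2}.$$

Put $Y=\nu\bar s^Ty$. By (18),

$$\sum_i\frac{y_i}{x_i}\le Y\le65\,\Theta^2n. \tag{20}$$

Moreover,

$$q(\bar x)=q(y)-\bar s^Td-\tfrac12d^TQd\le q(y)+\bar x^T\bar s+\frac{2n}{\theta^2}\le q(y)+33\,\Theta^2n .$$

With (18) and $\Theta<50$, this proves the claims about stopping.

**Consequences of the test at $y'$.** Put $\xi_i=\hat y_i/x_i$ and $\Pi=e^T\pi$. If $y_i\ge\frac78x_i$, then (6) and (7) give $\pi_i\xi_i\le3$. Otherwise $\xi_i\le0.9$. Hence $\pi^T\xi\le3n+0.9\,\Pi$.

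We also have $|\xi_i-1|\le y_i/x_i$, because $y_i/x_i\ge3/4$ and $|\xi_i-y_i/x_i|\le\delta$. Since $\hat y$ is the midpoint of $x$ and $y'$, we have $q(y')-q(x)=2\hat s^T(\hat y-x)$. By (19), (6) and (20),

$$-\tfrac32n\le\sum_ix_i\hat s_i(\xi_i-1)\le\pi^T\xi-\Pi+\delta Y\le3n-0.1\,\Pi+\delta Y .$$

Therefore $\Pi\le45n+10\delta Y$, and

$$\pi^T\xi\le44n+9\delta Y. \tag{21}$$

**Mixing.** Here $\Theta\ge50$ and $\delta\le10^{-5}$. Thus $1\le\nu^{\rm new}\le\Theta/2$, and

$$\nu^{\rm new}\bar x^{\rm new}\le2y+2\delta(1+\Theta)x\le(2+6\delta\Theta)y\le\tfrac12\Theta y .$$

The old slack cancels the error in the new one:

$$\nu^{\rm new}\bar s_i^{\rm new}\ge\frac{2(\pi_i-\delta)}{x_i}+\frac{2\delta}{x_i}=\frac{2\pi_i}{x_i}\ge\frac1{y_i}.$$

In the other direction, $\nu^{\rm new}\bar s^{\rm new}\le2X^{-1}\pi+4\delta\nu\bar s$. Using $\hat y\le2y$, $\delta\Pi\le n$, (18), (20) and (21), we obtain

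$$\begin{aligned}(\nu^{\rm new})^2(\bar x^{\rm new})^T\bar s^{\rm new}&\le(2\hat y+2\delta\nu\bar x)^T(2X^{-1}\pi+4\delta\nu\bar s)\\&\le4\pi^T\xi+16\delta Y+4\delta\Theta\Pi+8\delta^2\Theta^2n\\&\le(176+4\Theta+3400\,\delta\Theta^2)\,n\ \le\ (\Theta/2)^2n .\end{aligned}$$

So the new state satisfies (18). □

We now restore the parameter $\mu$.

**Lemma 7** *Let $\tau>0$ and $\mu=\tau/(2500n)$. Let $0<x^0\in\mathcal F$ have a slack $s^0$ with $x_i^0s_i^0\ge\mu$ for all $i$, and put $\Theta_0=(x^0)^Ts^0/(n\mu)$. If $p$ of the first $k$ iterations are descents, then the current iterate $x$ satisfies $\Phi(x)\le\Phi(x^0)-pn$, and*

$$k\le5p+\log_2\Theta_0+1 .$$

*If the algorithm stops, then $\bar s>0$, $\bar x^T\bar s\le\tau$, and $q(\bar x)\le q(y)+33\tau$ for some $0<y\in\mathcal F$ with $\Phi(y)\le\Phi(x^0)$.*

*Proof* After $p$ descents and $m$ mixing iterations, $1\le\Theta=\Theta_09^p2^{-m}$. Hence $m\le4p+\log_2\Theta_0$. The rest is Lemma 6. □

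This already gives a bound for general nonconvex quadratic programs.

**Theorem 1** *Suppose that $\mathcal F$ is bounded and that its analytic center $x^0>0$ is given. Let $V=\max_{\mathcal F}q-\min_{\mathcal F}q$. Given $\tau>0$, one can compute $x\in\mathcal F$ and a slack $s\ge0$ at $x$ with $x^Ts\le\tau$ in $O(V/\tau+\log n)$ iterations, each of expected cost $O(n^\omega)$.*

*Proof* Take $X$ and $P$ at $x^0$, and let $g=PX\nabla q(x^0)$. For every unit vector $d$ in the range of $P$, both points $x^0\pm Xd$ are feasible. Their objective values differ by $2g^Td$, so $\|g\|_2\le V/2$.

At the analytic center, $X^{-1}e$ lies in the range of $B^T$. Hence

$$s^0=X^{-1}\bigl(g+(\|g\|_\infty+\mu)e\bigr)$$

is a slack with $\mu\le x_i^0s_i^0\le V+\mu$. So $\log\Theta_0=O(\log n+V/\tau)$.

Since $x^0$ maximizes $\sum_i\log x_i$, the potential can fall by at most $V/\mu$. There are therefore at most $2500V/\tau$ descents, and Lemma 7 applies. □

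### 4.5 FPTAS for the symmetric LCP

Take $q=-f$ and $\mathcal F=\Delta$, and scale $A$ so that $\max_{i,j}|a_{ij}|=1$. The scaling does not affect (3), and in (4) it only rescales $u$. The slacks at $x$ are the vectors $\lambda e-2Ax$. Every nonnegative slack therefore satisfies $x^Ts\ge\operatorname{gap}(x)$.

We run the algorithm in stages, so that the tolerance follows the current value of $f$.

**Lemma 8** *Let $\hat x$ be a witness with value $f_0=f(\hat x)$, and let*

$$0<\tau\le\tau^*(f_0):=\frac{f_0}{40\log(32/f_0)} .$$

*In $O(f_0/\tau)$ iterations one can find $x\in\Delta$ such that either $f(x)\ge2f_0$, or $f(x)\ge f_0/2$ and $\operatorname{gap}(x)\le\tau$.*

*Proof* Note that $f_0\le1$. Put $\alpha=f_0/32$ and $\mu=\tau/(2500n)$, and start from

$$x^0=(1-\alpha)\hat x+\frac\alpha ne,\qquad s^0=\Bigl(2+\frac{n\mu}\alpha\Bigr)e-2Ax^0 .$$

Then $x_i^0s_i^0\ge\mu$ and $\Theta_0\le4/(n\mu)+1/\alpha=O(1/\tau)$. The bound on $\tau$ gives $\log\Theta_0=O(f_0/\tau)$. Also

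$$|f(x^0)-f_0|=|(x^0-\hat x)^TA(x^0+\hat x)|\le4\alpha=f_0/8 .$$

Every positive $y\in\Delta$ has $\sum_i\log y_i\le-n\log n$, whereas $\sum_i\log x_i^0\ge n\log(\alpha/n)$. Thus $\Phi(y)\le\Phi(x^0)-pn$ implies

$$f(y)\ge f(x^0)-n\mu\log\frac1\alpha+pn\mu\ge\frac34f_0+\frac{p\tau}{2500}. \tag{22}$$

We interrupt the algorithm as soon as its iterate has $f(x)\ge2f_0$. By (22) there are $O(f_0/\tau)$ descents, and by Lemma 7 there are $O(f_0/\tau)$ iterations.

If the algorithm stops first, then $\operatorname{gap}(\bar x)\le\tau$. Lemma 7 and (22) also give $f(\bar x)\ge\frac34f_0-33\tau\ge f_0/2$, since $40\log32>132$. □

Lemmas 1 and 8 now yield the main result.

**Theorem 2** *Let $A$ be symmetric and $\varepsilon\in(0,1)$. The following can be computed by a randomized algorithm whose output is always correct and whose iterations have expected cost $O(n^\omega)$ each.*

*(a) If $e^TAe>0$: a point $x\in\Delta$ with $f(x)>0$ and $\operatorname{gap}(x)\le\varepsilon\bar a$, in $O(1/\varepsilon+\log^2n)$ iterations and expected $O(n^\omega/\varepsilon)$ operations.*

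*(b) If a witness $\hat x$ is given: a relative $\varepsilon$-solution of LCP (1), in $O(L/\varepsilon+L^2)$ iterations, where $L=\log(2\max_{i,j}|a_{ij}|/f(\hat x))$.*

*(c) If $A$ is nonnegative and nonzero: a relative $\varepsilon$-solution of LCP (1), in $O(1/\varepsilon)$ iterations and expected $O(n^\omega/\varepsilon)$ operations. When all entries of $A$ are positive, it gives an $\varepsilon$-approximate equilibrium of the symmetric Leontief economy.*

*Proof* In each case we apply Lemma 8 repeatedly. Whenever its first outcome occurs, the point found becomes the new witness. The values $f_0$ at least double from stage to stage, and they never exceed $\bar a\le1$.

(a) We have $\bar a\ge n^{-2}$. Indeed, either $\bar a=1$, or some entry equals $-1$ while the sum of all entries is positive. Put $\varepsilon'=\varepsilon\bar a$. If $\operatorname{gap}(e/n)\le\varepsilon'$, return $e/n$.

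Otherwise choose $i$ maximizing $(Ae)_i$, and let $\hat x=e/n+\frac{\varepsilon'}8(e_i-e/n)$. Then

$$f(\hat x)\ge\frac{\varepsilon'^2}8-4\Bigl(\frac{\varepsilon'}8\Bigr)^2=\frac{\varepsilon'^2}{16}.$$

Start from this witness, and use $\tau=\min\{\varepsilon',\tau^*(f_0)\}$ in each stage. There are $O(\log(n/\varepsilon))$ stages, and their values $f_0$ sum to at most $2\bar a$. The number of iterations is

$$O\Bigl(\sum_{\text{stages}}\Bigl(\frac{f_0}{\varepsilon\bar a}+\log\frac{32}{f_0}\Bigr)\Bigr)=O\Bigl(\frac1\varepsilon+\log^2\frac n\varepsilon\Bigr)=O\Bigl(\frac1\varepsilon+\log^2n\Bigr).$$

The last stage returns a point satisfying (3). To absorb $\log^2n$ in the operation count, run Lemma 2 with an exponent slightly below $\omega$ and still above the exponent of matrix multiplication.

(b) Use $\tau=\min\{\varepsilon f_0,\tau^*(f_0)\}$. There are $O(L)$ stages, each with $O(1/\varepsilon+L)$ iterations. The last one returns $x$ with $f(x)\ge f_0/2>0$ and $\operatorname{gap}(x)\le\varepsilon f_0\le2\varepsilon f(x)$. Lemma 1 gives (4).

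(c) Choose $i,j$ with $a_{ij}=\bar a$. The point $\hat x=(e_i+e_j)/2$ has $f(\hat x)\ge\bar a/2$, so (b) applies with $L\le\log4$. The last assertion is Proposition 1. □

## 5 Further Remarks

First, the exponent of $n$ in Theorem 2(b) cannot be lowered below that of matrix multiplication without doing the same for dense linear systems. Let $W$ be an $m\times m$ positive definite matrix with $\|W\|\le1$. Let $\|b\|_2=1$ and $R\ge1$. For $u=(u_0,u',u'')\in\mathbb R^{1+2m}$, put $z=R(u'-u'')$ and define the symmetric matrix $A$ by

$$u^TAu=2u_0\,b^Tz-z^TWz .$$

Take $u_0=1$, and let $Ru'$ and $Ru''$ be the positive and negative parts of $b$. After normalization this is a witness with $L\le\log(8mR^2)$.

For any relative $\frac12$-solution,

$$0<\tfrac12e^Tu\le u^TAu\le u_0^2\,b^TW^{-1}b,$$

so $u_0\ge1/(2b^TW^{-1}b)$. The rows of $Au\le e$ that belong to $u'$ and $u''$ say that $R\|u_0b-Wz\|_\infty\le1$. Hence

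$$\|b-W(z/u_0)\|_\infty\le\frac{2\,b^TW^{-1}b}{R}.$$

One call with $\varepsilon=1/2$ thus solves the system to any prescribed residual. The parameter $L$ is logarithmic in $m$, in $\|W^{-1}\|$ and in the inverse of that residual.

Second, our results are theoretical. The term $n^2\log^{O(1)}n$ in each iteration has large constants and a high power of the logarithm. We have run no experiments and make no claim about practical speed.

Third, the error in Proposition 1 is weighted by wealth, just as the gap in [15] is a weighted sum. A trader with very little wealth may receive much less than her optimal utility. We have not obtained our running time under the stronger requirement that $v_i\le\varepsilon$ whenever $u_i>0$.

Finally, randomness enters only through Lemma 3. A deterministic proof of Lemma 2 with the same cost would make both theorems deterministic.
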